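# The Sample Complexity of Rare Dependence: Instance-Optimal Testing via Anchored Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependence confined to a small part of a population is easy to miss, and reweighting the sample can expose it. How many observations does a given pattern require, and can another method do much better than reweighting? We study these questions pattern by pattern, for variables with unknown continuous marginals. To each copula $P$ we attach an explicit number $m^*(P)$, which balances the signal gained by locating some marginal quantiles against the cost of searching for them. A reweighting test detects every copula from $O(m^*\log m^*)$ observations. If $P$ has a bounded density $p$, then every test, even one designed for $P$, needs $\min\{m^*,1/\omega\}$ observations up to logarithmic factors, where $\omega=\int(1-p)_+^2$. For a hidden subpopulation of mass $\varepsilon$ with the same marginals as the rest, this determines the sample complexity of every bounded pattern throughout the range below $\varepsilon^{-2}$. No smoothness or parametric form is assumed. Examples show that the optimal weights can require polynomially many quantiles, and that the truncation at $1/\omega$ cannot be removed.

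## 1. Introduction

Independence tests underlie feature screening and causal discovery. Li et al. (2025) observed that standard kernel tests overlook *rare dependence*, which is carried by a small fraction of the data. They proposed to learn sample weights that amplify it. Their theory covers the asymptotic distribution and uniform convergence of the reweighted statistic. It leaves open which rare patterns can be detected at all, and whether reweighting is the best way to detect them.

**Example 1.1.** *On the quantile scale, let the density of $(X,Y)$ be close to $2$ on a thin diagonal band in the middle of the unit square, and close to $1$ elsewhere. The band has area $\varepsilon$ and length $\delta\ge\varepsilon^{1/3}$. We observe $X$ and $Y$ after unknown increasing transformations.*

With known marginals, order $1/\varepsilon$ observations are necessary and sufficient for every $\delta$. With unknown marginals, we show that the answer is $\delta\varepsilon^{-4/3}$ up to logarithms. Patterns with comparable mass, contrast and mutual information can therefore differ polynomially in difficulty.

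The reason is that the weights must be placed using empirical quantiles, which are inaccurate. A test can search for the true positions of a few quantiles, which we call *anchors*. It then sees the pattern more sharply near them, but pays for the search. We show that this tradeoff determines the sample complexity. Our contributions are the following.

- We define an index $m^*(P)$ from the probabilities that the copula assigns to boxes.
- We give a reweighting test with finite-sample level that detects any copula from $O(m^*\log m^*)$ observations.
- We prove a lower bound for every individual copula, against all tests. For bounded densities it matches the upper bound, up to logarithms, below $1/\omega$.
- We derive consequences for conditional testing and causal discovery, and evaluate the sample complexity in examples.

## 2. Background

**Notations.** We test the mutual independence of $d\ge2$ real variables $X=(X^1,\dots,X^d)$ with continuous marginal distribution functions $F_j$. For $d=2$ we write $(X,Y)$. The *copula* $P$ is the law of $(F_1(X^1),\dots,F_d(X^d))$. Independence means $P=\Pi$, the uniform law on $[0,1]^d$. We write $|E|$ for volume, or for cardinality if $E$ is finite. A *box* is a product of intervals. Fix $\alpha\in(0,1/4]$. Unless stated otherwise, the constants $c,C>0$ depend only on $d$ and $\alpha$.

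**Definition 2.1** (Sample complexity). The number $n^*(P)$ is the least $n$ for which some test on $n$ i.i.d. observations has level $\alpha$ under every law with copula $\Pi$, and power at least $1-\alpha$ under every law with copula $P$.

The test may be randomized and may depend on $P$. If the marginals were known, the answer would be of the order of the inverse squared Hellinger distance between $P$ and $\Pi$ (Le Cam, 1986). Since they are not, only the ranks matter. Let $\mathrm{TV}_n(P)$ be the total variation distance between the laws of the coordinatewise ranks of $n$ observations under $P$ and under $\Pi$.

**Lemma 2.2** (Reduction to ranks). *For every level-$\alpha$ test, the infimum of its power over the laws with copula $P$ is at most $\alpha+\mathrm{TV}_n(P)$.*

The proof is in Appendix B. Write the Jordan decomposition as
$$P-\Pi=R-q\,\Pi .$$
The *excess* $R$ is a positive measure, possibly singular. The *deficit* $q$ is a function with values in $[0,1]$. Put $\omega=\omega(P)=\int q^2$. If $P$ has density $p$, then $q=(1-p)_+$.

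## 3. Method

We first relate $\omega$ to rare dependence (§3.1). We then define the index (§3.2), give the test (§3.3), establish its optimality (§3.4), and treat a discrete conditioning variable (§3.5).

### 3.1. Motivation

Li et al. describe rare dependence through a hidden label that selects the dependent observations. Their statistic $\mathrm{HSIC}^\beta$ is the Hilbert–Schmidt independence criterion after reweighting by $\beta(X)\ge0$, where $\mathbb E\beta(X)=1$.

**Proposition 3.1.** *Let $P=(1-\varepsilon)\,\mu\otimes\nu+\varepsilon Q$ be a bivariate copula. Let $u(x)$ and $v(y)$ be the conditional probabilities of the component $Q$ given $X=x$ and given $Y=y$.*

1. *We have $\omega\le2\,\mathbb E[u(X)^2+v(Y)^2]$. If $u\equiv v\equiv\varepsilon$, then $\omega\le\varepsilon^2$.*
2. *For kernels bounded by $1$, $\mathrm{HSIC}^\beta\le25\,\mathbb E[\beta(X)^2]\,\mathbb E[u(X)^2]$.*

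A reweighted sample has effective size $n/\mathbb E\beta^2$. Part 2 says that this size times $\mathrm{HSIC}^\beta$ is small, for all weights, until $n$ reaches order $1/\mathbb Eu^2$. By part 1, the range $n\lesssim1/\omega$ includes all sample sizes at which this obstruction applies to both coordinates. We will use weights that depend on all coordinates jointly.

### 3.2. Measuring a Pattern on an Anchored Grid

Suppose that the position of one quantile is known. With $m$ observations, a point at quantile distance $r$ from it can be located to within about $\sqrt{1+mr}/m$. The following grid has this resolution.

**Definition 3.2** (Anchored grid). Let $m\ge2$ be an integer, and let $A\subset[0,1]$ be a finite set containing $0$ and $1$. Put
$$s_A(x)=\sqrt{1+m\,\mathrm{dist}(x,A)},\qquad \tau_A(x)=\int_0^x\frac{m\,dt}{s_A(t)} .$$
Divide $[0,1]$ into $\lfloor\tau_A(1)\rfloor$ intervals over which $\tau_A$ has equal increments.

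For $\mathbf A=(A_1,\dots,A_d)$, the products of these intervals are the *cells*, and $|\mathbf A|=\sum_j|A_j|$. For a cell $B$, let $B^{(1)}$ and $B^{(2)}$ be the boxes obtained by adding one and two layers of neighbouring cells within $[0,1]^d$.

We credit a cell only with the discrepancy that survives a small displacement of its faces.

**Definition 3.3** (Index). Put
$$e(B)=\min\big\{\,\big|P(E)-|E|\big| : E\text{ a box},\ B\subset E\subset B^{(2)}\big\},$$
$$\Delta_m(\mathbf A)=\sum_B\frac{e(B)^2}{|B|+e(B)},\qquad \Gamma_m(P)=\sup_{\mathbf A}\frac{m\,\Delta_m(\mathbf A)}{|\mathbf A|}.$$
The index is $m^*(P)=\inf\{m\ge2:\Gamma_m(P)>1\}$.

Thus $m^*$ is the first sample size at which some choice of anchors yields more than one unit of Hellinger-type signal per anchor.

### 3.3. Testing Procedure and Algorithm

The difference $P(E)-|E|$ is continuous in the faces of $E$. Hence, if $e(B)>0$, it has the same sign for all boxes between $B$ and $B^{(2)}$. Let $w_B$ be $e(B)/(|B|+e(B))$ multiplied by that sign.

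We place these weights using a reference sample of size $n_0$. On an axis with anchors $0=a_0<\dots<a_l=1$, an *alignment* is a choice of integers $0=k_0\le\dots\le k_l=n_0$. It guesses the reference ranks of the anchors. Suppose that exactly $i$ reference values are at most $x$. Set $\hat x=0$ if $i=0$, and otherwise
$$\hat x=a_{t-1}+(a_t-a_{t-1})\frac{i-k_{t-1}}{k_t-k_{t-1}},\qquad k_{t-1}<i\le k_t .$$
An alignment of all $d$ axes defines the signed weight function
$$\beta(x)=\sum_Bw_B\,\mathbf 1\{\hat x\in B^{(1)}\}.\tag{1}$$

**Algorithm 1** (Anchored reweighting test)

1. **Input:** $(d+1)n_0$ observations, the grid and weights for $(P,m,\mathbf A)$, and the level $\alpha$.
2. Keep $n_0$ observations as the reference sample. Split the rest into $n_0$ blocks of size $d$.
3. Let $X_t$ be the first member of block $t$. Let $\tilde X_t$ take its $j$-th coordinate from the $j$-th member of that block.
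4. For each alignment, compute $\prod_{t\le n_0}\big(1+\kappa[\beta(X_t)-\beta(\tilde X_t)]\big)$. The constant $\kappa=\kappa(d)$ is fixed in Appendix C.
5. **Output:** reject if the average of these products over all alignments is at least $1/\alpha$.

**Theorem 3.4** (Upper bound). *Algorithm 1 has level $\alpha$. There is $C=C(d)$ such that, if $m\Delta_m(\mathbf A)>|\mathbf A|$ and $n_0\ge Cm\log(m/\alpha)$, its power is at least $1-\alpha$ under every law with copula $P$.*

The proof is in Appendix C. If $P$ is known only to lie in a finite dictionary $\mathcal P$, run each member's test at level $\alpha/|\mathcal P|$. This single test detects each $P\in\mathcal P$ from $Cm^*(P)\log(m^*(P)|\mathcal P|/\alpha)$ observations.

### 3.4. Optimality for Each Pattern

The lower bound uses the quadratic signal of the excess,
$$\Lambda_m(P)=\sup_{\mathbf A}\frac m{|\mathbf A|}\sum_B\frac{R(B)^2}{|B|}.$$

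**Theorem 3.5** (Lower bound). *Let $P$ be any copula, possibly singular. If $m\ge3$ and $m\omega\le1$, then for every $n$,*
$$\mathrm{TV}_n(P)\le C\left(\frac nm\,(1+\Lambda_m(P))\log^{2d}m\right)^{1/6}.$$

The proof, in Appendix D, treats the excess as a planted subsample and reveals its points one at a time. Each revealed point acts as an anchor for the next. Because $\Lambda_m$ bounds the signal per anchor, interactions of all orders sum to a geometric series.

Combining the two bounds gives our main result.

**Theorem 3.6** (Instance-wise sample complexity). *Let $P\ne\Pi$ be a copula with density at most $M$. Put*
$$\underline m=\min\{m^*(P),1/\omega(P)\},\qquad \underline n(P)=\frac{\underline m}{M\log^{2d}(2\underline m)} .$$
*Then $\mathrm{TV}_n(P)\le C(n/\underline n(P))^{1/6}$ for all $n$, and*
$$c\,\underline n(P)\ \le\ n^*(P)\ \le\ C\,m^*(P)\log m^*(P).\tag{2}$$

For fixed $M$, the numbers $\min\{n^*,1/\omega\}$ and $\min\{m^*,1/\omega\}$ therefore agree up to logarithms. Whenever some test beats the rate $1/\omega$ by more than these logarithmic factors, anchored reweighting is nearly optimal for that same pattern.

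### 3.5. Conditional Version

Let $Z$ take finitely many values, with probabilities $\pi_z$. Let $P_z$ be the copula of $X$ given $Z=z$, with density at most $M$. Let $n^*_{CI}$ be the sample complexity of testing conditional independence from $Z$ and the within-stratum ranks.

**Corollary 3.7.** *With minima over the strata where $P_z\ne\Pi$, and constants that also depend on the number of strata,*
$$c\min_z\frac{\underline n(P_z)}{\pi_z}\le n^*_{CI}\le C\min_z\frac{m^*(P_z)\log m^*(P_z)}{\pi_z}.$$

## 4. Application in Causal Discovery

The RD-PC algorithm of Li et al. is proved correct under the assumption that two variables are independent whenever both of its tests accept. Theorem 3.6 gives a sample size below which no algorithm can supply such a guarantee.

**Corollary 4.1.** *Suppose that a causal discovery algorithm returns the empty graph with probability at least $1-\alpha$ whenever its $d$ continuous variables are mutually independent. Let a causal model have a copula $P$ as in Theorem 3.6. For each $n$, there are strictly increasing transformations of the variables under which the algorithm returns the empty graph with probability at least*
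$$1-\alpha-C(n/\underline n(P))^{1/6}.$$

*Proof.* Returning a nonempty graph is a level-$\alpha$ test. Apply Lemma 2.2 and Theorem 3.6. ∎

These transformations preserve the causal graph, and the corollary covers score-based as well as constraint-based methods. Conversely, Algorithm 1 refutes the empty graph from $O(m^*\log m^*)$ observations.

## 5. Examples

The proofs for this section are in Appendix E.

### 5.1. A Single Region

**Proposition 5.1.** *If the copula density is at most $1/2$ throughout a box of volume $v$, or at least $3/2$ throughout it, then $m^*\le C/v$.*

In patterns like Example 3.1 of Li et al., $Y$ avoids a fixed range whenever $X$ lies in a window of mass $\varepsilon$. Then $v\asymp\varepsilon$ and $\omega\le4\varepsilon$, so (2) gives $1/\varepsilon$ up to logarithms.

### 5.2. Arrays of Bands

Let $W_1,\dots,W_k$ be intervals of length $\delta$ centred at $(a-\frac12)/k$, and let $W$ be their union. In each square $W_a\times W_b$, use coordinates measured from its lower left corner and take the band $\{y-x\in[0,w]\bmod\delta\}$. The union $S$ of these bands has area $\varepsilon=k^2\delta w$. With $u=kw\mathbf 1_W$, put
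$$p(x,y)=1+\mathbf 1_S(x,y)-u(x)-u(y)+\varepsilon .$$

**Proposition 5.2.** *Let $\delta\le c_1k^{-4}$ and $w\le k\delta^2$, where $c_1$ is a small absolute constant. Put $m_0=(k^2w^4\delta)^{-1/3}$. Then $p$ is a copula density, and*
$$c\,m_0/\log^4m_0\le n^*\le Cm_0\log m_0 .$$
*Moreover, for $m\ge m_0$ and every $\mathbf A$,*
$$\frac{m\Delta_m(\mathbf A)}{|\mathbf A|}\le C\Big(\frac m{m_0}\Big)^{3/2}\frac{\min\{|\mathbf A|,k\}}k .\tag{3}$$

The case $k=1$ is Example 1.1. For $\delta\asymp k^{-4}$ and $w\asymp k^{-7}$, known marginals give sample complexity of order $k^9$, while $n^*$ is $k^{10}$ up to logarithms. By (3), attaining the index there requires order $k$ anchors. A bounded number of anchors reaches unit signal only at order $k^{32/3}$ or later.

### 5.3. Singular Patterns

Theorem 3.5 needs no density. For $P=(1-\varepsilon)\Pi+\varepsilon Q$, with $Q$ any bivariate copula,
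$$\Lambda_m(P)\le C\varepsilon^2m^{3/2}.\tag{4}$$
Taking $m=\lfloor\varepsilon^{-4/3}\rfloor$ gives $\mathrm{TV}_n(P)\to0$ when $\varepsilon=n^{-b}$ with $b>3/4$. This special case covers the regime in which Arias-Castro et al. (2020) knew no rank test with power.

### 5.4. Oscillating Patterns

**Proposition 5.3.** *Let $k$ be even and large. Let $g$ alternate between $\pm1$ on $k$ equal intervals, and let $h=\pm1$ on the two halves of $[0,1]$. The copula with density $1+g(x)h(y)$ has $\omega=1/2$, $m^*>k/4$ and $n^*\le Ck^{4/5}$.*

So $\underline m$ cannot be replaced by $m^*$ in Theorem 3.6. In this example the dependence involves the whole population.

## 6. Discussion

The results support the reweighting principle of Li et al. and show what it needs for optimality: joint weights, together with a search over their alignment. In the range where (2) is tight, comparing longer rank patterns gains at most logarithmic factors.

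The characterization has limits. The two sides of (2) differ by logarithms and by the density bound $M$. We do not determine $n^*$ when $m^*\gg1/\omega$. Algorithm 1 requires a pattern or a dictionary, and its running time can be exponential in the number of anchors. The lower bound holds regardless of prior knowledge or computation.

## 7. Conclusion

With unknown marginals, the difficulty of a rare dependence pattern depends on its geometry as well as its mass. For bounded densities and sample sizes below $1/\omega$, the signal per anchor determines that difficulty up to logarithms, and a reweighting test attains it.

## References

- Albert, M., Laurent, B., Marrel, A., and Meynaoui, A. Adaptive test of independence based on HSIC measures. *Ann. Statist.*, 2022.
- Arias-Castro, E., Huang, R., and Verzelen, N. Detection of sparse positive dependence. *Electron. J. Stat.*, 2020.
- Bernstein, M. and Nestoridi, E. Cutoff for random to random card shuffle. *Ann. Probab.*, 2019.
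- Berrett, T., Kontoyiannis, I., and Samworth, R. Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.*, 2021.
- Diakonikolas, I., Kane, D., and Nikishkin, V. Near-optimal closeness testing of discrete histogram distributions. *ICALP*, 2017.
- Graham, R., Rothschild, B., and Spencer, J. *Ramsey Theory*, 2nd ed. Wiley, 1990.
- Heller, R., Heller, Y., Kaufman, S., Brill, B., and Gorfine, M. Consistent distribution-free K-sample and independence tests for univariate random variables. *JMLR*, 2016.
- Hoeffding, W. "Optimum" nonparametric tests. *Second Berkeley Symposium*, 1951.
- Khas'minskii, R. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959.
- Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- Li, Y., Xia, Y., Wang, X., Chen, Z., Peng, L., Gong, M., and Zhang, K. Extracting rare dependence patterns via adaptive sample reweighting. *ICML*, 2025.
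- Lopez, O., Milhaud, X., and Vandekerkhove, P. Testing independence in contamination models. arXiv:2610.35028, 2026.
- Ma, L. and Mao, J. Fisher exact scanning for dependency. *JASA*, 2019.
- Moran, S., Snir, M., and Manber, U. Applications of Ramsey's theorem to decision tree complexity. *J. ACM*, 1985.
- Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. A second moment proof of the spread lemma. arXiv preprint, 2022.
- Podkopaev, A., Blöbaum, P., Kasiviswanathan, S., and Ramdas, A. Sequential kernelized independence testing. *ICML*, 2023.
- Subag, E. A lower bound for the mixing time of the random-to-random insertions shuffle. *Electron. J. Probab.*, 2013.
- Valiant, G. and Valiant, P. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*, 2017.

## A. Related Works

**Rare and local dependence.** Besides Li et al. (2025), the closest work is Arias-Castro et al. (2020). They analyse rank tests for a Gaussian mixture copula using the $n^{-1/2}$ accuracy of empirical quantiles. This corresponds to our grid without interior anchors. Their lower bound is the one for known marginals. Heller et al. (2016) and Ma and Mao (2019) search over partitions and windows of the ranks. Lopez et al. (2026) test a different null hypothesis, independence within the contaminating component.

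**Optimal testing.** Hoeffding (1951) expresses the rank likelihood ratio as an expectation over order statistics, which identifies the best rank test but not its sample complexity. Berrett et al. (2021) and Albert et al. (2022) obtain worst-case rates over smoothness classes. Valiant and Valiant (2017) obtain rates for each individual null distribution. Our rates are for each individual alternative.

**Techniques.** The product in Algorithm 1 follows the betting approach of Podkopaev et al. (2023). Ramsey reductions to order-based procedures appear in Moran et al. (1985) and Diakonikolas et al. (2017). Expanding a second moment over common planted subsets is standard; see Mossel et al. (2022). Our iteration of a one-point bound is modelled on the lemma of Khas'minskii (1959). A related square-root displacement of ranks governs the random-to-random shuffle (Subag, 2013; Bernstein and Nestoridi, 2019).

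## B. Preliminaries

### B.1. Two Elementary Lemmas

**Lemma B.1.** *On one axis of the grid, write $s=s_A$.*

1. *The function $s$ varies by a factor of at most $2$ on each interval. The interval containing $x$ has length between $s(x)/(2m)$ and $4s(x)/m$.*
2. *If $|x'-x|\le s(x)/(2m)$, then $x$ and $x'$ lie in equal or adjacent intervals.*

*Consequently, $|B^{(2)}|\le C|B|$ for every cell.*

*Proof.* We have $\tau_A(1)\ge m/\sqrt{1+m/2}\ge1$, so each interval has $\tau_A$-length in $[1,2]$. Also $s\ge1$, $|ds/d\tau_A|\le1/2$ and $dx=(s/m)\,d\tau_A$. This gives part 1.

Within $\tau_A$-distance less than $1$ of $x$, we have $s>s(x)/2$. So the points in part 2 are at $\tau_A$-distance less than $1$. Finally, part 1 shows that adjacent intervals have lengths within a factor of $8$. ∎

**Lemma B.2.** *Let $N(I)$ count the points of an i.i.d. uniform sample of size $n$ that fall in $I$, and let $L\ge\max\{1,\log n\}$. With probability at least $1-e^{-L}$, all intervals satisfy*
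$$\big|N(I)-n|I|\big|\le C_0\sqrt{L(L+n|I|)},\tag{5}$$
*where $C_0$ is an absolute constant.*

*Proof.* Apply Bernstein's inequality, with failure probability $2e^{-6L}$, to each of the at most $4e^{2L}$ intervals with endpoints in $\mathbb Z/n$. Every other interval lies between two of these, whose lengths differ from its own by at most $2/n$. ∎

### B.2. Proof of Lemma 2.2

We use the product Ramsey theorem (Graham et al., 1990). For any integer $b$ and any finite colouring of the $d$-tuples of $n$-subsets of $\mathbb N$, there are $b$-element sets $H_1,\dots,H_d$ such that all tuples $(T_1,\dots,T_d)$ with $T_j\subset H_j$ have the same colour.

Let $\phi$ be the test, and fix $\eta\in(0,1)$ and $b\ge dn^2/\eta$. For an integer array $t\in\mathbb N^{n\times d}$, put $\bar\phi(t)=\mathbb E\phi(t+U)$, with $U$ uniform on $[0,1]^{n\times d}$. Colour $(T_1,\dots,T_d)$ by the list of values $\lfloor\bar\phi(t)/\eta\rfloor$, where $t$ runs over the arrays whose $j$-th column is an ordering of $T_j$. On arrays with distinct entries from $H_j$ in column $j$, the function $\bar\phi$ is then within $\eta$ of a $[0,1]$-valued function $\psi$ of the ranks.

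Write $H_j=\{h_{j1}<\dots<h_{jb}\}$ and $\zeta=\eta/(nd)$. On the $l$-th of $b$ equal subintervals of $[0,1]$, define
$$g_j(x)=h_{jl}+(1-\zeta)U_{jl}+\zeta x,$$
with independent uniform $U_{jl}$. These maps are strictly increasing, so they preserve copulas and continuity of marginals.

With probability at least $1-\eta$, no two observations share a subinterval on any axis. Given such a sample, its image is within total variation $\eta$ of $t+U$, for an array $t$ as above with the same ranks. Under either copula, the rejection probability averaged over the maps is therefore within $3\eta$ of $\mathbb E\psi$. Hence the infimal power is at most $\alpha+\mathrm{TV}_n(P)+6\eta$. Let $\eta\to0$. ∎

### B.3. Proof of Proposition 3.1

The product component has density $(1-u(x))(1-v(y))/(1-\varepsilon)$. Hence $q\le u+v$, and $q\le\varepsilon$ if $u\equiv v\equiv\varepsilon$. This proves part 1.

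After reweighting, the first component is still a product, and the second has mass $\tilde\varepsilon=\mathbb E[\beta u]$. The cross-covariance operator of the mixture is
$$\tilde\varepsilon\,\Sigma+\tilde\varepsilon(1-\tilde\varepsilon)\,a\otimes b .$$
Here $\Sigma$ is the cross-covariance of the second component, and $a,b$ are the differences between the components' mean embeddings. Since $\|\Sigma\|_{HS}\le1$ and $\|a\|,\|b\|\le2$, the norm is at most $5\tilde\varepsilon$. Cauchy–Schwarz gives part 2. ∎

## C. Proof of Theorem 3.4

The algorithm uses only ranks, so we may take uniform marginals. Constants in this appendix depend only on $d$. We have $|\beta|\le3^d$, and we require $\kappa\le3^{-d}/4$. Put $D_t=\beta(X_t)-\beta(\tilde X_t)$, so that $|\kappa D_t|\le1/2$. Note that $\tilde X_t\sim\Pi$.

**Level.** Under $\Pi$, given the reference sample, the $D_t$ are independent and centred. Each product is positive with mean one, so Markov's inequality applies to their average.

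**Accuracy of the true alignment.** Put $L=\log(2dn_0/\alpha)$. For any prescribed $\lambda\ge1$, a large enough constant in the theorem ensures $n_0\ge\lambda mL$. With probability at least $1-\alpha/2$, the reference sample satisfies (5) on every axis. Condition on such a sample, and take the alignment $k_t=N([0,a_t])$.

Let $x\in(a,a']$, where $a,a'$ are consecutive anchors. Put $\ell=a'-a$ and $r=\mathrm{dist}(x,A)$. We claim that
$$|\hat x-x|\le C\sqrt{L(L+n_0r)}/n_0 .\tag{6}$$

If $(a,x]$ contains no reference point, neither does $(\hat x,x]$, and (5) gives $|\hat x-x|\le CL/n_0$. Otherwise
$$\hat x=a+\ell\,\frac{N((a,x])}{N((a,a'])} .$$
If $n_0\ell\le C'L$, with $C'$ a large constant, use $|\hat x-x|\le\ell$. If $n_0\ell>C'L$, then $N((a,a'])\ge n_0\ell/2$. For $r=x-a$ we get
$$|\hat x-x|\le\frac2{n_0}\Big(\big|N((a,x])-n_0r\big|+\frac r\ell\,\big|N((a,a'])-n_0\ell\big|\Big),$$
and (6) follows from (5). The case $r=a'-x$ is symmetric.

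The right side of (6) is at most $C\lambda^{-1/2}s_A(x)/m$. For large $\lambda$, Lemma B.1 puts $x$ and $\hat x$ in equal or adjacent intervals. The map $x\mapsto\hat x$ is monotone on each axis. Therefore $\hat B=\{x:\hat x\in B^{(1)}\}$ is a box, and $B\subset\hat B\subset B^{(2)}$.

**Power.** By the choice of signs,
$$\mu:=\mathbb ED_t=\sum_B|w_B|\,\big|P(\hat B)-|\hat B|\big|\ \ge\ \Delta_m(\mathbf A).$$
Each point lies in at most $3^d$ of the boxes $\hat B$. Also $|w_B|\le1$ and $\sum_Bw_B^2|B|\le\Delta_m(\mathbf A)$. Hence
$$\mathbb ED_t^2\le2\cdot3^d\sum_Bw_B^2\big(P(\hat B)+|\hat B|\big)\le2\cdot3^d\Big(\mu+2\sum_Bw_B^2|B^{(2)}|\Big)\le C_2\mu .$$

Fix $\kappa=\min\{3^{-d}/4,\,1/(4C_2)\}$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, we have $\mathbb E(1+\kappa D_t)^{-1}\le e^{-\kappa\mu/2}$.

There are at most $(n_0+1)^{|\mathbf A|}$ alignments. If the test accepts, the product for the true alignment is therefore less than $(n_0+1)^{|\mathbf A|}/\alpha$. By Markov's inequality for its reciprocal, this has probability at most
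$$\alpha^{-1}(n_0+1)^{|\mathbf A|}\exp\Big(-\frac{\kappa n_0|\mathbf A|}{2m}\Big).$$
For large $\lambda$ this is at most $\alpha/2$. ∎

## D. Proofs of the Lower Bounds

### D.1. A One-Point Bound

Let $n\le m$ and $L\ge1$. A *marking* of an axis is an anchor set $A$ together with a number $i_a$ for each $a\in A$. Call an integer $i$ *compatible* with $x$ if
$$|i-i_a-n(x-a)|\le C_0\sqrt{L(L+n|x-a|)}\quad\text{for all }a\in A.$$
Put
$$\sigma(x)=\sqrt{1+n\,\mathrm{dist}(x,A)},\qquad\psi(i,x)=\frac{\mathbf 1\{i\text{ is compatible with }x\}}{\sigma(x)} .$$

**Lemma D.1.** *For any markings of the $d$ axes, the function $f(i)=\int\prod_j\psi_j(i^j,x^j)\,R(dx)$ on $\{1,\dots,n\}^d$ satisfies*
$$\sum_if(i)^2\le CL^{2d}n^{-d}\,|\mathbf A|\,\Lambda_m/m .$$

*Proof.* Consider one axis, with the grid defined by $m$ and $A$. Since $n\le m$, Lemma B.1 shows that $\sigma$ varies by a factor of at most $2$ on each interval $I$, and that $n|I|\le4\sigma(x)$ for $x\in I$. Put $\psi(i,I)=\sup_{x\in I}\psi(i,x)$. We prove
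$$\sum_i\psi(i,I)\le CL,\qquad\sum_I\psi(i,I)\,n|I|\le CL .\tag{7}$$

For the first bound, fix $x_0\in I$, let $a$ be a nearest anchor, and put $\sigma_0=\sigma(x_0)$. Every $x\in I$ has $n|x-x_0|\le4\sigma_0$ and $n|x-a|\le5\sigma_0^2$. The constraint from $a$ thus leaves at most $CL\sigma_0$ values of $i$. Each contributes at most $2/\sigma_0$.

For the second bound, fix $i$. The compatible points form a compact set, which we may assume is nonempty. Let $x_0$ minimize $\sigma$ on it, and define $a$ and $\sigma_0$ as before. For any compatible $x$, put $y=n|x-x_0|$. The constraints from $a$ at $x$ and $x_0$ give
$$y\le2C_0\sqrt{L(L+\sigma_0^2+y)},$$
so $y\le CL\sigma_0$. The grid intervals contained in this window have $\psi(i,I)\le1/\sigma_0$, and together contribute at most $CL$. At most two further intervals meet the window, and each contributes at most $4$. This proves (7).

Let $G$ be the matrix with entries $\psi(i,I)\sqrt{n|I|}$. By Cauchy–Schwarz and (7),
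$$\|Gz\|^2\le\sum_i\Big(\sum_I\psi(i,I)\,n|I|\Big)\Big(\sum_I\psi(i,I)z_I^2\Big)\le(CL)^2\|z\|^2 .$$
Finally, $0\le f\le(G_1\otimes\dots\otimes G_d)z$ entrywise, where $z_B=R(B)/\sqrt{n^d|B|}$. The definition of $\Lambda_m$ bounds $\|z\|^2$ and gives the claim. ∎

### D.2. Proof of Theorem 3.5

Put $L=\log m$, $\gamma=(n/m)(1+\Lambda_m)L^{2d}$ and $\eta=\gamma^{1/6}$. We may assume that $\gamma$ is smaller than a suitable constant. Then $n\le m$, $n\omega\le\gamma$ and $\eta\le1/4$.

**Step 1: Flatten the deficit.** Let $\varepsilon=\int q$. This is also the mass of $R$, and $\varepsilon\le\sqrt\omega\le1/2$. Compare $P=(1-q)\Pi+R$ with
$$P'=(1-\varepsilon)\Pi+R .$$
Adding a common measure cannot increase the Hellinger distance, so
$$\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le\int\big(\sqrt{1-q}-\sqrt{1-\varepsilon}\big)^2\le\frac{\int(q-\varepsilon)^2}{1-\varepsilon}\le2\omega .$$
The laws of $n$ observations under $P$ and $P'$ are thus within total variation $\sqrt{2\gamma}$.

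We now work under $P'$, whose marginals are continuous. Each observation is *planted*, with law $R/\varepsilon$, with probability $\varepsilon$. Otherwise it is a *background* observation with law $\Pi$. Let $K$ be the number of planted observations.

Let $\mathcal G$ be the event that $K\le\eta\sqrt n$ and that the full sample satisfies (5) on every axis. Lemma B.2 applies under $P$. Transferring it to $P'$ and using Markov's inequality for $K$ gives
$$\Pr(\mathcal G^c)\le d/m+\sqrt{2\gamma}+\sqrt\gamma/\eta\le C\gamma^{1/3}.\tag{8}$$

**Step 2: Expand the second moment.** Let $\mathcal R\subset\{1,\dots,n\}^d$ be the unordered set of rank vectors. By exchangeability it is sufficient for the ranks. Under $\Pi$ it is uniform on its $(n!)^{d-1}$ possible values. Let $\mathcal S\subset\mathcal R$ consist of the rank vectors of the planted observations.

Condition on the planted observations and on the $d$ unordered marginal samples of the background. These determine $\mathcal S$ and $\mathcal G$, and $\mathcal R$ is conditionally uniform among its values that contain $\mathcal S$. The law of $\mathcal R$ restricted to $\mathcal G$ therefore has density
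$$\ell(\rho)=\mathbb E\big[\mathbf 1_{\mathcal G}\,(n)_K^{d-1}\,\mathbf 1\{\mathcal S\subset\rho\}\big]$$
with respect to the null law, where $(n)_K=n!/(n-K)!$.

Take an independent copy $(\mathcal S',K',\mathcal G')$, and put $r=|\mathcal S\cap\mathcal S'|$. The null probability of containing $\mathcal S\cup\mathcal S'$ is either zero or $(n)_{K+K'-r}^{-(d-1)}$. On $\mathcal G\cap\mathcal G'$ we have $K+K'\le n/2$, so
$$\frac{(n)_K(n)_{K'}}{(n)_{K+K'-r}}\le n^r\frac{(n)_{K'-r}}{(n-K)_{K'-r}}\le n^r\Big(1+\frac{2K}n\Big)^{K'}\le n^re^{2\eta^2}.$$
Bounding $n^{(d-1)r}$ by a sum over all subsets $T$ of $\mathcal S\cap\mathcal S'$ gives
$$\mathbb E_\Pi\ell^2\le e^{2d\eta^2}\sum_Tn^{(d-1)|T|}\Pr(T\subset\mathcal S,\ \mathcal G)^2 .\tag{9}$$

**Step 3: Bound the probability of prescribed ranks.** Fix distinct rank vectors $i_1,\dots,i_r$, with $r\ge1$. Condition on the first $r$ observations being planted at $x_1,\dots,x_r$. Condition also on the remaining labels and planted values. If $\mathcal G$ is still possible, there are $n'\ge n/2$ background observations. Their coordinates are independent and uniform.

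On one axis, the $r$ points cut $[0,1]$ into $r+1$ gaps. Prescribing their ranks prescribes the background count in each gap. Write the multinomial law as independent Poisson variables conditioned on their sum. The largest atom of a Poisson variable with mean $\lambda$ is at most $C/\sqrt{1+\lambda}$, and the conditioning event has probability at least $c/\sqrt{n'}$. So any prescribed counts have probability at most
$$C^r\sqrt{1+n}\prod_{\text{gaps }J}(1+n|J|)^{-1/2}.\tag{10}$$

Insert the points in the order $1,\dots,r$. Let $b_s$ be the distance on this axis from the $s$-th point to the nearest of $0$, $1$ and the earlier points. Splitting a gap of length $g$ into parts $b_s\le g-b_s$ multiplies the product in (10) by
$$\left(\frac{1+ng}{(1+nb_s)(1+n(g-b_s))}\right)^{1/2}\le\Big(\frac2{1+nb_s}\Big)^{1/2}.$$
Thus (10) is at most $C^r\prod_s(1+nb_s)^{-1/2}$.

Let $\psi_{s,j}$ be the function of Appendix D.1 for the marking
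$$(0,0),\ (1,n),\ (x_1^j,i_1^j),\ \dots,\ (x_{s-1}^j,i_{s-1}^j).$$
On $\mathcal G$, inequality (5) makes $i_s^j$ compatible with $x_s^j$ for this marking. Multiplying over the axes, and summing over the at most $n^r$ choices of observations, gives
$$\Pr(\{i_1,\dots,i_r\}\subset\mathcal S,\ \mathcal G)\le(Cn)^rF_r(i_1,\dots,i_r),$$
where
$$F_r=\int\prod_{s=1}^r\prod_{j=1}^d\psi_{s,j}(i_s^j,x_s^j)\,R(dx_1)\cdots R(dx_r).$$

**Step 4: Remove the points one at a time.** Write $\sum F_r^2$ as a sum over $i_1,\dots,i_r$ and an integral over two sequences $x_1,\dots,x_r$ and $x_1',\dots,x_r'$. Fix all variables with index less than $r$.

Summing over $i_r$ and integrating over $x_r,x_r'$ gives an inner product of two functions of the form in Lemma D.1. Each has at most $d(r+1)$ anchors. By Cauchy–Schwarz, this inner product is at most $CL^{2d}n^{-d}\,r\,\Lambda_m/m$, whatever the fixed variables are. All factors are nonnegative, so induction gives
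$$\sum_{i_1,\dots,i_r}F_r^2\le r!\,\big(CL^{2d}n^{-d}\Lambda_m/m\big)^r .$$

Each set $T$ of size $r$ has $r!$ orderings. Hence
$$\sum_{|T|=r}n^{(d-1)r}\Pr(T\subset\mathcal S,\ \mathcal G)^2\le\big(CL^{2d}\Lambda_m\,n/m\big)^r\le(C\gamma)^r .$$
By (9), $\mathbb E_\Pi\ell^2\le e^{2d\eta^2}/(1-C\gamma)\le1+C\gamma^{1/3}$.

The full density of $\mathcal R$ under $P'$ is at least $\ell$. Its total variation distance from the null law is therefore at most
$$\mathbb E_\Pi(1-\ell)_+\le\big(\mathbb E_\Pi\ell^2-1+2\Pr(\mathcal G^c)\big)^{1/2}\le C\gamma^{1/6},$$
by (8). Adding the error from Step 1 completes the proof. ∎

### D.3. Proofs of Theorem 3.6 and Corollary 3.7

The upper bound in (2) is Theorem 3.4. For the lower bound, every box $E$ between $B$ and $B^{(2)}$ satisfies $P(E)-|E|\ge R(B)-\int_{B^{(2)}}q$. Hence
$$R(B)\le e(B)+\int_{B^{(2)}}q .$$
Also $e(B)\le|P(B)-|B||\le M|B|$. By Cauchy–Schwarz, Lemma B.1 and the bounded overlap of the boxes $B^{(2)}$,
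$$\sum_B\frac{R(B)^2}{|B|}\le4M\Delta_m(\mathbf A)+C\omega .\tag{11}$$

Take $m=\lceil\underline m\rceil-1$. If $m<3$, the claims hold after adjusting the constants. Otherwise $\Gamma_m\le1$ and $m\omega\le1$, so (11) gives $\Lambda_m\le CM$. Theorem 3.5 yields the bound on $\mathrm{TV}_n(P)$. By Lemma 2.2, a successful test needs $\mathrm{TV}_n(P)\ge1-2\alpha\ge1/2$. This proves Theorem 3.6.

For the corollary, condition on the stratum sizes $n_z$. Total variation is subadditive over independent strata. By Jensen's inequality it is therefore at most $C\sum_z(n\pi_z/\underline n(P_z))^{1/6}$, which gives the lower bound.

For the upper bound, run Algorithm 1 at level $\alpha/2$ in the minimizing stratum. At the stated sample size, Chebyshev's inequality gives $n_z\ge n\pi_z/2$ with probability at least $1-\alpha/2$. ∎

## E. Details about the Examples

### E.1. Proof of Proposition 5.1

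Place anchors at the ends of each side of the box, so that $|\mathbf A|\le4d$. A side has length $\ell\ge v$. If $mv\ge1$, the grid intervals meeting it have length at most $6\ell/\sqrt{mv}$. For large $mv$, the cells with $B^{(2)}$ inside the box thus cover half its volume. Each has $e(B)\ge|B|/2$, so $\Delta_m(\mathbf A)\ge v/12$. ∎

### E.2. Proof of Proposition 5.2

The marginals of $\mathbf 1_S$ equal $u$, and $\int u=\varepsilon$. So $p$ is a copula density, bounded by $3$. Put $\sigma_0=\sqrt{\delta/m_0}$ and $\bar\omega=\int u^2=k^3w^2\delta$. The assumptions give
$$w\le\sigma_0\le\delta,\qquad m_0\ge1/\delta,\qquad\omega\le4\bar\omega,\qquad\varepsilon^2\le\bar\omega,\qquad m_0\bar\omega\le c_1^2k^{-5}.$$

**Detection.** On both axes, place anchors at the ends of all the $W_a$, and let $m\ge m_0$. Grid intervals meeting $W$ have length at most $6\sigma_0$. The cells meeting $S$ therefore have total area at most $Ck^2\delta\sigma_0$. By Cauchy–Schwarz,
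$$\sum_B\frac{|S\cap B|^2}{|B|}\ge\frac{\varepsilon^2}{Ck^2\delta\sigma_0}=\frac{ck}{m_0}.$$
Since $|S\cap B|\le e(B)+\int_{B^{(2)}}(u(x)+u(y))$, the argument for (11) bounds this sum by $C\Delta_m(\mathbf A)+C\bar\omega$. For small $c_1$ we obtain $\Delta_m(\mathbf A)\ge ck/m_0$. As $|\mathbf A|\le8k$, it follows that $m^*\le Cm_0$.

**Impossibility.** Let $m\ge m_0/2$ and let $\mathbf A$ be arbitrary. Each grid interval has length at most $C/k$, so it meets a bounded number of the $W_a$. Thus $|S\cap B|\le Cw\sqrt{|B|}$.

Put $\rho_a(A)=\int_{W_a}\mathrm{dist}(x,A)^{-1/2}dx$. Lemma B.1, followed by Cauchy–Schwarz on each band, gives
$$\sum_B\frac{|S\cap B|^2}{|B|}\le Cw\sqrt m\int_S\frac{dx\,dy}{\mathrm{dist}(x,A_1)^{1/4}\,\mathrm{dist}(y,A_2)^{1/4}}\le Cw^2\sqrt m\prod_{j=1}^2\sum_a\sqrt{\rho_a(A_j)} .$$

For a single anchor $t$, the integral $\int_{W_a}|x-t|^{-1/2}dx$ is at most $C\sqrt\delta$ for the two nearest intervals. It is at most $C\delta\sqrt{k/l}$ for the $l$-th nearest, when $l\ge3$. Summing over anchors and using $\delta\le k^{-4}$,
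$$\sum_a\rho_a(A)\le C|A|\sqrt\delta,\qquad\sum_a\sqrt{\rho_a(A)}\le C|A|\delta^{1/4}.$$
The first bound also gives $\sum_a\sqrt{\rho_a(A)}\le C\sqrt{k|A|}\,\delta^{1/4}$. Therefore
$$\frac m{|\mathbf A|}\sum_B\frac{|S\cap B|^2}{|B|}\le C\Big(\frac m{m_0}\Big)^{3/2}\frac{\min\{|\mathbf A|,k\}}k .$$

Both $e(B)$ and $R(B)$ are at most $|S\cap B|+\int_B(u(x)+u(y)+\varepsilon)$. The integral contributes at most $Cm\bar\omega\le C(m/m_0)k^{-5}$ to the corresponding sums. This proves (3) and $\Lambda_{\lfloor m_0\rfloor}\le C$. Theorem 3.5 and Lemma 2.2 give the lower bound on $n^*$. ∎

### E.3. Proof of (4)

We have $R\le\varepsilon Q$, so $R(I\times J)\le\varepsilon|J|$ and $\sum_JR(I\times J)\le\varepsilon|I|$. Each interval $I$ of the first axis thus contributes at most $\varepsilon^2$ to $\sum_BR(B)^2/|B|$. The number of these intervals is at most
$$\sqrt m\int_0^1\mathrm{dist}(x,A_1)^{-1/2}dx\le C\sqrt m\,|A_1| .\qquad∎$$

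### E.4. Proof of Proposition 5.3

For $m\le k/4$, every grid interval is at least one period $2/k$ long. The first side of any cell is either $[0,1]$ or can be extended into a neighbour until it spans a whole number of periods. Hence $e(B)=0$ for all cells, and $m^*>k/4$.

Now let $8\le n\le k$. Order the observations by $X$, and put $T=\sum_{i<n}h(Y_i)h(Y_{i+1})$. Changing one observation changes $T$ by a bounded amount. By the Efron–Stein inequality, $\mathrm{Var}\,T\le Cn$ under both hypotheses. The null mean is zero.

Let $G(x)=\int_0^xg$, extended by zero outside $[0,1]$. Under the alternative, two integrations by parts give
$$\mathbb ET=\binom n2\iint g(x)g(x')(1-|x-x'|)^{n-2}=\binom n2\binom{n-2}2\iint_{\mathbb R^2}\big(G(x)-G(x')\big)^2(1-|x-x'|)_+^{n-4}.$$
The function $G$ is a triangular wave of height $1/k$. Restricting the integral to $|x-x'|\le4/n$ gives $\mathbb ET\ge cn^3/k^2$.

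Replacing the median of $Y$ by the sample median changes $O(\sqrt n)$ signs in expectation, and turns $T$ into a rank statistic. Chebyshev's and Markov's inequalities then give a successful test once $n^3/k^2\ge C\sqrt n$, that is, once $n\ge Ck^{4/5}$. ∎
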